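\documentclass[aps,prl,10pt,onecolumn,notitlepage,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,dsfont}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\id}{\mathds{1}}
\newcommand{\e}{\varepsilon}
\newcommand{\ecost}{E^{\mathrm{exact}}_{c,\,\mathrm{PPT}}}
\newcommand{\head}[1]{\medskip\noindent\textbf{\emph{#1.}}---\ }

\begin{document}

\title{Exponential convergence to the zero-error PPT entanglement cost: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Very few asymptotic entanglement measures are known to be efficiently computable. One of them is the zero-error entanglement cost under operations with positive partial transpose (PPT): Lami, Mele, and Regula proved that, on every finite-dimensional bipartite state, two hierarchies of semi-definite programs enclose this cost and converge to it exponentially fast. Here we give a short proof of their theorem, with the same error bound at every level, starting from the operational definition of the cost. The new step is a directly proved chain rule: if the partial transpose of a state $\rho$ lies between $-t\sigma$ and $t\sigma$ for some state $\sigma$, then the cost of $\rho$ exceeds that of $\sigma$ by at most $\log_2 t$. The argument needs neither the regularised formula on which the original proof is built, nor the many-copy feasible points constructed for it, nor the monotonicity of the hierarchies. Beyond linear algebra, it relies only on teleportation and on strong duality for semi-definite programs.
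\end{abstract}

\maketitle

\head{Introduction}
The entanglement needed to prepare a quantum state is measured by a rate, and rates refer to arbitrarily many copies. Under local operations and classical communication (LOCC), the entanglement cost is the regularised entanglement of formation~\cite{HHT}, and the limit over the number of copies cannot be dropped~\cite{Shor,Hastings}. The situation is better if one asks for exact preparation and allows the larger class of PPT operations introduced by Rains~\cite{Rains}. For this task, Lami, Mele, and Regula~\cite{LMR} showed that single-copy semi-definite programs (SDPs) approximate the cost with an error that decays exponentially in the level of the program.

Their proof works through an intermediary, namely the regularisation of a non-additive quantity called $E_\kappa$. The purpose of this note is to show that it is easier to work with the cost itself. A protocol that prepares a state $\sigma$ yields a PPT operator lying above $\sigma$. That operator in turn yields a protocol for any state whose partial transpose is bounded on both sides by a multiple of $\sigma$. Each constraint of the SDPs thus becomes an inequality between two costs. The complete proof, given in the End Matter, consists of this observation, two elementary lemmas, and one step for each inequality in the theorem.

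\head{Zero-error PPT entanglement cost}
All systems are finite dimensional. We write $X^\Gamma=\Gamma(X)$ for the partial transpose on $B$ of an operator on $AB$, and call $X$ a \emph{PPT operator} if $X\geq 0$ and $X^\Gamma\geq 0$. A channel $\Lambda$ between bipartite systems is \emph{PPT} if $\Gamma\circ\Lambda\circ\Gamma$ is completely positive. Let $\Phi_M=\frac1M\sum_{j,k=1}^M|jj\rangle\langle kk|$ be the maximally entangled state of Schmidt rank $M$. The cost $\ecost(\rho)$ of a state $\rho=\rho_{AB}$ is the infimum of those $R$ for which, once $n$ is large enough, some PPT channel maps $\Phi_2^{\otimes\lfloor Rn\rfloor}$ exactly to $\rho^{\otimes n}$.

One piece of notation will be used throughout. For Hermitian $X$ and $Y$, we write
\begin{equation}
X\prec Y\qquad\text{if}\qquad -Y\leq X^\Gamma\leq Y .
\end{equation}
This relation is not transitive, so a \emph{chain} $X\prec Y\prec Z\prec\cdots$ is to be read one link at a time.

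\head{Prior work}
Audenaert, Plenio, and Eisert~\cite{APE} found that $\ecost(\rho)=\log_2\|\rho^\Gamma\|_1$ whenever $|\rho^\Gamma|$ is PPT. For general states, Ref.~\cite{LMR} introduced the two hierarchies
\begin{align}
\chi_p(\rho)&=\min\big\{\Tr S_p:\ \rho\prec S_0\prec\cdots\prec S_p\big\}, \label{chi}\\
\kappa_p(\rho)&=\min\big\{\Tr S_{p-1}:\ \rho\prec S_0\prec\cdots\prec S_{p-1},\ \ S_{p-1}\text{ is PPT}\big\}, \label{kappa}
\end{align}
with $E_{\chi,p}=\log_2\chi_p$ and $E_{\kappa,p}=\log_2\kappa_p$. The first level $E_\kappa=E_{\kappa,1}$ is due to Wang and Wilde~\cite{WW}. The convergence proof in~\cite{LMR} has six ingredients:
\begin{enumerate}
\item[(i)] the formula $\ecost(\rho)=\lim_n\frac1nE_\kappa(\rho^{\otimes n})$, imported from~\cite{WW};
\item[(ii)] the monotonicity of both hierarchies in $p$, and their mutual ordering;
\item[(iii)] the additivity of $E_{\chi,p}$, obtained from SDP duality;
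\item[(iv)] a feasible point for $E_\kappa(\rho^{\otimes n})$, built as a symmetrised sum of $2p$ tensor powers;
\item[(v)] a bound on the PPT robustness of an arbitrary state;
\item[(vi)] an inequality between the optimal values $\kappa_p$, $\chi_p$, and $\chi_{p-1}$, followed by a recursion over the levels.
\end{enumerate}

Later work has asked whether the hierarchies terminate. Brinster et al.~\cite{Brinster} showed that no fixed level of the $\chi$-hierarchy is exact in all dimensions. They also used a variant of the sum in~(iv) to bound the regularised PPT relative entropy of entanglement. Song, Zong, and Yang~\cite{Song} proved that level $2$ is exact for two qutrits, and Mele, Sen, and Lami~\cite{MSL} that level $\lfloor |A||B|/2\rfloor$ is always exact. The last result does not replace the theorem of~\cite{LMR}: it appeals to~\cite{LMR} to identify the terminal value with the cost, and it concerns a level that grows with the larger local dimension.

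\head{Main results}
We prove Theorem~1 of~\cite{LMR} in the stronger form stated in the Supplemental Material of that paper, which covers both hierarchies.

\begin{thm}[Exponential convergence; Lami, Mele, and Regula]\label{main}
Let $\rho$ be a state on a finite-dimensional system $AB$, and let $d=\min\{|A|,|B|\}\geq2$. For every integer $p\geq1$,
\begin{equation}\label{main_eq}
E_{\chi,p}(\rho)\ \leq\ \ecost(\rho)\ \leq\ E_{\kappa,p}(\rho)\ \leq\ E_{\chi,p}(\rho)+\log_2\frac{1}{1-\left(1-\frac2d\right)^p}.
\end{equation}
In particular, both hierarchies converge to $\ecost(\rho)$, and for $d=2$ both are exact at $p=1$.
\end{thm}

The proof is organised around the following statement, which mentions no hierarchy.

\begin{prop}[Chain rule for the cost]\label{chain_rule}
If $\rho$ and $\sigma$ are states on $AB$ and $\rho\prec t\sigma$ for some $t>0$, then
\begin{equation}\label{chain_rule_eq}
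\ecost(\rho)\leq\log_2t+\ecost(\sigma).
\end{equation}
\end{prop}

Once Theorem~\ref{main} is known, the chain rule can be read off from it. Our point is that it has a direct proof of a few lines, so that it can serve as the input. Since PPT states cost nothing, applying it along a chain in~\eqref{kappa} gives the middle inequality of~\eqref{main_eq} at once.

For completeness we also derive the algorithmic consequence, using the same SDP solver as~\cite{LMR}. The bound below implies the running time $O\big((dD)^{6+o(1)}\operatorname{polylog}(1/\e)\big)$ stated in Theorem~3 there.

\begin{cor}[Running time]\label{time}
In the setting of Theorem~\ref{main}, let $D=|A||B|$ and $0<\e\leq1$. With the solver of~\cite{LSW}, one can compute $\ecost(\rho)$ to within an additive error $\e$ in time $O\big(d^3D^6\operatorname{polylog}(D/\e)\big)$.
\end{cor}

The proof of Theorem~\ref{main} is simpler than the original in three respects.
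\begin{enumerate}
\item[(a)] The chain rule removes the construction~(iv). No sum of tensor powers is formed or checked for positivity.
\item[(b)] One decomposition serves all three inequalities: a state prepared from $\Phi_M$ is a difference of PPT operators with traces $M$ and $M-1$. Applied to $\sigma^{\otimes n}$ it leads to the chain rule, applied to $\rho^{\otimes n}$ it leads to the lower bound, and applied to teleportation it gives~(v). The formula~(i) is never invoked.
\item[(c)] The error estimate takes place inside a single chain, whose traces are compared with the single number $\kappa_p(\rho)$. Optimal values at different levels never meet, so~(ii) is not needed.
\end{enumerate}

Several ideas in the proof are not new. Two come from~\cite{LMR}: taking tensor powers of a dual solution, which is the heart of~(iii), and covering the negative part of $S_{i-1}^\Gamma$ by a PPT operator to obtain a contraction by $1-2/d$, which is the heart of~(vi). That paper also remarks that~(v) can be reduced to the case of $\Phi_d$ by LOCC. The dual program is written as a chain in~\cite{MSL}. Sources for the two lemmas are given where they are stated.

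\head{Discussion and conclusions}
The chain rule loses nothing. Take an optimal chain for $\chi_{p+1}(\rho)$ and write its first element as $S_0=t\sigma$, with $\sigma$ a state. Then $t\,\chi_p(\sigma)\leq\chi_{p+1}(\rho)$. Applying Theorem~\ref{main} to both states and letting $p\to\infty$ shows that
\begin{equation}
\ecost(\rho)=\inf\big\{\log_2t+\ecost(\sigma):\ \rho\prec t\sigma,\ \sigma\text{ a state}\big\}.
\end{equation}
The $\chi$-hierarchy is what one obtains by iterating this equation, starting from the zero function.

Our lower bound uses only the fact that the channel sends PPT states to PPT states. Theorem~\ref{main} therefore also holds for this larger class of channels, in agreement with the equality of the two costs proved by Parentin and Ganardi~\cite{PG}.

Finally, the dimension enters the proof only once, as the Schmidt rank that teleportation consumes. We have not addressed whether the resulting factor $1-2/d$ is optimal for fixed $d\geq3$ when the other local dimension is unbounded.

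\begin{thebibliography}{99}
\bibitem{HHT} P.~M. Hayden, M.~Horodecki, and B.~M. Terhal, J. Phys. A \textbf{34}, 6891 (2001).
\bibitem{Shor} P.~W. Shor, Commun. Math. Phys. \textbf{246}, 453 (2004).
\bibitem{Hastings} M.~B. Hastings, Nat. Phys. \textbf{5}, 255 (2009).
\bibitem{Rains} E.~M. Rains, Phys. Rev. A \textbf{60}, 179 (1999); IEEE Trans. Inf. Theory \textbf{47}, 2921 (2001).
\bibitem{LMR} L.~Lami, F.~A. Mele, and B.~Regula, \emph{Computable entanglement cost under positive partial transpose operations}, Phys. Rev. Lett. \textbf{134}, 090202 (2025), arXiv:2405.09613.
\bibitem{APE} K.~Audenaert, M.~B. Plenio, and J.~Eisert, Phys. Rev. Lett. \textbf{90}, 027901 (2003).
\bibitem{WW} X.~Wang and M.~M. Wilde, Phys. Rev. Lett. \textbf{125}, 040502 (2020); Phys. Rev. A \textbf{107}, 012429 (2023); errata, Zenodo (2024).
\bibitem{Brinster} R.~Brinster, T.~V. Kondra, H.~Kampermann, D.~Bru{\ss}, and N.~Wyderka, \emph{Multinegativity and single-letter formulas for asymptotic entanglement}, arXiv:2609.20698 (2026).
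\bibitem{Song} W.~Song, X.-L. Zong, and M.~Yang, \emph{Second-level termination of the PPT entanglement-cost hierarchy for two qutrits}, arXiv:2611.12993 (2026).
\bibitem{MSL} F.~A. Mele, S.~Sen, and L.~Lami, \emph{Cost of entanglement simplified: a single-letter formula (after all)}, arXiv:2611.41528 (2026).
\bibitem{LSW} Y.~T. Lee, A.~Sidford, and S.~C.-W. Wong, in \emph{Proc. 56th IEEE FOCS} (2015), pp.~1049--1065.
\bibitem{PG} M.~Parentin and R.~Ganardi, \emph{All about entanglement cost}, arXiv:2612.27193 (2026).
\bibitem{teleportation} C.~H. Bennett, G.~Brassard, C.~Cr\'epeau, R.~Jozsa, A.~Peres, and W.~K. Wootters, Phys. Rev. Lett. \textbf{70}, 1895 (1993).
\bibitem{VT} G.~Vidal and R.~Tarrach, Phys. Rev. A \textbf{59}, 141 (1999).
\bibitem{BD} F.~G. S.~L. Brand\~ao and N.~Datta, IEEE Trans. Inf. Theory \textbf{57}, 1754 (2011).
\bibitem{MW} W.~Matthews and A.~Winter, Phys. Rev. A \textbf{78}, 012317 (2008).
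\bibitem{Watrous} J.~Watrous, \emph{The Theory of Quantum Information} (Cambridge University Press, 2018), Theorem~1.18.
\bibitem{vAGGW} J.~van Apeldoorn, A.~Gily\'en, S.~Gribling, and R.~de~Wolf, Quantum \textbf{4}, 230 (2020).
\end{thebibliography}

\section*{End matter}

\head{The task}
Let $m(\rho)$ be the least $M\geq1$ such that a PPT channel maps $\Phi_M$ to $\rho$. PPT channels are closed under composition. They include LOCC channels, because conjugating by $\Gamma$ only replaces each product Kraus operator $K\otimes L$ by $K\otimes\overline{L}$. By local preparation and teleportation~\cite{teleportation}, $\Phi_M$ can thus be turned into any state with a local dimension at most $M$, and in particular into $\Phi_{M'}$ for $M'\leq M$. Hence $m(\rho)\leq d$, and the definition of the cost reads
\begin{equation}\label{limsup}
\ecost(\rho)=\limsup_{n\to\infty}\frac1n\log_2m\big(\rho^{\otimes n}\big).
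\end{equation}
If $\rho$ is PPT, so is the channel $X\mapsto(\Tr X)\,\rho^{\otimes n}$, and therefore $\ecost(\rho)=0$.

\head{Chains}
Recall that $\Gamma$ is a trace-preserving involution with $\Tr X^\Gamma Y^\Gamma=\Tr XY$. Setting $P=(Y+X^\Gamma)/2$ and $N=(Y-X^\Gamma)/2$ shows that
\begin{equation}\label{PN}
X\prec Y\quad\Longleftrightarrow\quad X^\Gamma=P-N\ \text{ and }\ Y=P+N\ \text{ for some }P,N\geq0 .
\end{equation}
In particular, $X\prec Y$ forces $Y\geq0$ and $\Tr X\leq\Tr Y$. Every state obeys $\rho\prec\id$, because $\|\rho^\Gamma\|_\infty\leq\|\rho^\Gamma\|_2=\|\rho\|_2\leq1$. The programs~\eqref{chi} and~\eqref{kappa} are therefore feasible, and their minima are attained by compactness. Directly from the definition,
\begin{equation}\label{trivial}
X\prec Y\leq Z\ \Longrightarrow\ X\prec Z,\qquad\qquad T\text{ is PPT}\ \Longrightarrow\ T\prec T^\Gamma\prec T\prec\cdots .
\end{equation}
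Chains can also be tensored and paired link by link. The tensoring rule is well known, and is used in~\cite{LMR} too.

\begin{lemma}[Tensoring and pairing]\label{rules}
Let $X\prec Y$ and $X'\prec Y'$. Then $X\otimes X'\prec Y\otimes Y'$. If the four operators act on the same system, then also $\Tr XX'\leq\Tr YY'$.
\end{lemma}

\begin{proof}
With the notation of~\eqref{PN},
\begin{align*}
Y\otimes Y'+(X\otimes X')^\Gamma&=2\,(P\otimes P'+N\otimes N')\geq0,\\
Y\otimes Y'-(X\otimes X')^\Gamma&=2\,(P\otimes N'+N\otimes P')\geq0,
\end{align*}
and $\Tr YY'-\Tr XX'=2\Tr(PN'+NP')\geq0$.
\end{proof}

\head{From protocols to PPT operators and back}
Part~(a) of the next lemma uses the Vidal--Tarrach decomposition of $\Phi_M$~\cite{VT}; see~\cite{BD} for the analogous link between robustness and dilution under non-entangling maps. Part~(b) uses the measure-and-prepare channel of~\cite{APE,MW,WW}.

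\begin{lemma}[One-shot dilution]\label{one_shot}
Let $\rho$ be a bipartite state.
\begin{enumerate}
\item[(a)] If a PPT channel maps $\Phi_M$ to $\rho$, then $\rho=G-G'$ for PPT operators $G,G'$ with $\Tr G=M$.
\item[(b)] If $\rho\prec T$ for a PPT operator $T$, then $m(\rho)\leq\Tr T+2$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\Phi_M^\Gamma=F/M$, where $F=\Pi_+-\Pi_-$ is the swap operator and $\Pi_\pm$ project onto the symmetric and antisymmetric subspaces.

(a) The operator $Z=\frac1M\sum_{j\neq k}|jk\rangle\langle jk|=Z^\Gamma$ is PPT and has trace $M-1$. The operator $\Phi_M+Z$ is PPT as well, since $M(\Phi_M+Z)^\Gamma=F+MZ$ is a direct sum of blocks $(1)$ and $\left(\begin{smallmatrix}1&1\\1&1\end{smallmatrix}\right)$. The given channel $\Lambda$ preserves traces and sends PPT operators to PPT operators. So we can take $G=\Lambda(\Phi_M+Z)$ and $G'=\Lambda(Z)$.

(b) Put $t=\Tr T\geq1$ and $M=\lceil t\rceil+1\leq t+2$. Since $T^\Gamma/t$ is a state,
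\[
\Lambda(X)=\Tr[\Phi_MX]\,\rho+\Tr[(\id-\Phi_M)X]\,T^\Gamma/t
\]
is a channel, and it maps $\Phi_M$ to $\rho$. Moreover,
\[
(\Gamma\circ\Lambda\circ\Gamma)(X)=\frac1M\sum_\pm\Tr[\Pi_\pm X]\left(\frac{M\mp1}{t}\,T\pm\rho^\Gamma\right).
\]
As $M-1\geq t$, the operator in parentheses is at least $T\pm\rho^\Gamma\geq0$. This map is therefore completely positive.
\end{proof}

The chain rule follows by feeding the output of~(a) into~(b).

\begin{proof}[Proof of Proposition~\ref{chain_rule}]
Taking traces gives $t\geq1$. By Lemma~\ref{one_shot}(a) there is a PPT operator $G\geq\sigma^{\otimes n}$ with trace $m(\sigma^{\otimes n})$. By Lemma~\ref{rules} we have $\rho^{\otimes n}\prec t^n\sigma^{\otimes n}\leq t^nG$. Hence~\eqref{trivial} and Lemma~\ref{one_shot}(b) give
\[
m\big(\rho^{\otimes n}\big)\leq t^n\,m\big(\sigma^{\otimes n}\big)+2\leq3\,t^n\,m\big(\sigma^{\otimes n}\big).
\]
Now apply~\eqref{limsup}.
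\end{proof}

\head{The three inequalities}
For a chain $\rho\prec S_0\prec S_1\prec\cdots$ we set $S_{-1}=\rho$ and $t_i=\Tr S_i$, so that $1=t_{-1}\leq t_0\leq t_1\leq\cdots$. We abbreviate $\chi_p=\chi_p(\rho)$ and $\kappa_p=\kappa_p(\rho)$.

\begin{proof}[Proof of Theorem~\ref{main}]
\emph{Step 1: $\ecost(\rho)\leq\log_2\kappa_p$.}
Take an optimal chain for $\kappa_p$. The states $\sigma_i=S_i/t_i$ satisfy $\sigma_{i-1}\prec(t_i/t_{i-1})\,\sigma_i$, and $\sigma_{p-1}$ is PPT. Applying Proposition~\ref{chain_rule} to each link gives
\[
\ecost(\rho)\leq\log_2t_{p-1}+\ecost(\sigma_{p-1})=\log_2\kappa_p .
\]

\emph{Step 2: $\big(1-(1-2/d)^p\big)\,\kappa_p\leq\chi_p$.}
Take an optimal chain for $\chi_p$ and fix $i\in\{1,\dots,p\}$. Write $S_{i-1}^\Gamma=P-N$ and $S_i=P+N$ as in~\eqref{PN}, so that $\Tr N=(t_i-t_{i-1})/2$. The operator $N$ is a non-negative multiple of a state, and teleportation prepares that state from $\Phi_d$. By Lemma~\ref{one_shot}(a), $N=G-G'$ with $G,G'$ PPT and $\Tr G=d\Tr N$. The operator $T=S_{i-1}+G^\Gamma$ is then PPT, because
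\[
T\geq S_{i-1}\geq0,\qquad T^\Gamma=P+G'\geq0 .
\]
By~\eqref{trivial}, replacing $S_{i-1},S_i,\dots,S_{p-1}$ with the alternating sequence $T,T^\Gamma,T,\dots$ and discarding $S_p$ leaves a feasible chain for $\kappa_p$. Thus $\kappa_p\leq\Tr T=t_{i-1}+\frac d2(t_i-t_{i-1})$, which rearranges to
\[
\kappa_p-t_i\leq\Big(1-\frac2d\Big)(\kappa_p-t_{i-1}).
\]
Since $1-2/d\geq0$, we may iterate over $i=1,\dots,p$. With $t_p=\chi_p$ and $t_0\geq0$, this yields $\kappa_p-\chi_p\leq(1-2/d)^p\,\kappa_p$.

\emph{Step 3: $\log_2\chi_p\leq\ecost(\rho)$.}
By~\eqref{PN}, $\chi_p$ is the minimum of $\Tr S_p$ over $P_i,N_i\geq0$ subject to
\begin{equation}\label{standard}
(P_i-N_i)^\Gamma=S_{i-1},\qquad i=0,\dots,p,
\end{equation}
where $S_i$ stands for $P_i+N_i$ when $i\geq0$. Attach a Hermitian multiplier $H_i$ to the $i$th constraint and put $H_{p+1}=\id$. The Lagrangian is
\[
\Tr S_p+\sum_{i=0}^p\Tr H_i\big[S_{i-1}-(P_i-N_i)^\Gamma\big]
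=\Tr\rho H_0+\sum_{i=0}^p\Tr\big[P_i(H_{i+1}-H_i^\Gamma)+N_i(H_{i+1}+H_i^\Gamma)\big],
\]
so the dual program maximises $\Tr\rho H_0$ subject to $H_i\prec H_{i+1}$. Slater's theorem states that if an SDP has a finite value and a positive definite feasible point, then its dual attains the same value~\cite{Watrous}. The chain $S_i=(i+2)\id$, $i=0,\dots,p$, has all $P_i,N_i>0$. Hence there is a chain
\begin{equation}\label{dual}
H_0\prec H_1\prec\cdots\prec H_{p+1}=\id\qquad\text{with}\qquad\Tr\rho H_0=\chi_p .
\end{equation}

Now use Lemma~\ref{one_shot}(a) to write $\rho^{\otimes n}=G-G'$ with $G,G'$ PPT and $\Tr G=m(\rho^{\otimes n})$, and put $K=G+G'$. By~\eqref{PN}, \eqref{trivial}, and the tensoring rule, we have the two chains
\[
\rho^{\otimes n}\prec K^\Gamma\prec K\prec K^\Gamma\prec\cdots,\qquad\qquad
H_0^{\otimes n}\prec H_1^{\otimes n}\prec\cdots\prec H_{p+1}^{\otimes n}=\id .
\]
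Pairing them along $p+1$ links with Lemma~\ref{rules} gives
\[
\chi_p^{\,n}=\Tr\rho^{\otimes n}H_0^{\otimes n}\leq\Tr K\leq2\,m\big(\rho^{\otimes n}\big).
\]
By~\eqref{limsup}, this proves the last of the three inequalities in~\eqref{main_eq} that remained.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{time}]
Choose $p=\lceil\frac d2\ln(4/\e)\rceil$, so that $(1-2/d)^p\leq\e/4$. Since $-\log_2(1-x)\leq2x$ on $[0,1/2]$, the error term in~\eqref{main_eq} is at most $\e/2$. As $\chi_p\geq1$, it remains to compute $\chi_p$ to within $\e/4$, raise the estimate to $1$ if it is smaller, and take its logarithm.

We use the bound of~\cite{LSW} in the form quoted in~\cite{vAGGW,LMR}. Consider an SDP with an $\ell\times\ell$ positive semi-definite variable and $k$ scalar linear constraints, whose data matrices have norm at most one and at most $s$ non-zero entries per row. It can be solved in time $O\big(k(k^2+\ell^\omega+k\ell s)\big)$, up to factors polylogarithmic in $k$, $\ell$, the inverse accuracy, and the norms of the optimal solutions. Here $\omega\leq3$ is the exponent of matrix multiplication.

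Place the $P_i$ and $N_i$ of~\eqref{standard} on the diagonal of one block matrix. The off-diagonal blocks appear in neither the objective nor the constraints, so they can be left free. Then $\ell=2(p+1)D$, $k=O(pD^2)$, and $s=O(1)$. An optimal primal solution has trace at most $(p+1)\chi_p\leq(p+1)D$. Pairing~\eqref{dual} with itself gives $\Tr H_i^2\leq D$ for the dual solution. Up to polylogarithmic factors the time is therefore $O(p^3D^6+p^4D^5)$. The claim follows from $p=O(d\ln(4/\e))$ and $d\leq D$.
\end{proof}

\end{document}
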